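# A Short Proof of the Convergence Properties of Additive Transformation-Based Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we give a short proof of the theorem of Dutta and Bhattacharya (2014) that additive transformation-based Markov chain Monte Carlo (TMCMC) on $\mathbb R^k$ is irreducible and aperiodic, and that compact sets are small. We take $k$ of the available directions as coordinate axes and update each coordinate once. This yields one inequality, from which all three assertions follow. The original proof is written out for $k=2$ only, and it uses a lower bound on the proposal density near zero that the theorem does not assume. The present proof covers every dimension, needs the proposal density only to be positive almost everywhere, and quotes no result from Markov chain theory.

## 1 Introduction

Irreducibility, aperiodicity and small sets are the usual starting point for the convergence analysis of a Markov chain Monte Carlo algorithm. They are easy to verify for a Metropolis–Hastings chain with positive and continuous target and proposal densities, because one step can reach any set of positive volume. Additive TMCMC, introduced by Dutta and Bhattacharya (2014), henceforth DB, lacks this feature. It moves all $k$ coordinates using one random number, so a single step is confined to finitely many lines. The main theorem of DB (Theorem 1 in Section S-3 of their supplement) asserts that the three properties hold nevertheless.

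### 1.1 Overview of the contributions

We prove this theorem by discarding most of the moves. Among the $2^k$ move types there are $2k$ which, in a suitable basis, change one coordinate at a time. Using them in one fixed order removes the enumeration of paths in the original proof, and makes the argument the same in every dimension. Coordinate sweeps are a standard device for random-scan samplers. Our contribution is the reduction of additive TMCMC to such a sweep, together with the treatment of proposal densities that are not bounded below near zero.

Section 2 describes the chain, and Section 3 contains the theorem and its complete proof. In Section 4 we show that the lower bound on the target density cannot be omitted, and that a minorization needs at least $k$ steps. Section 5 compares the proof with earlier work and credits the ideas borrowed from it. Section 6 concludes.

## 2 Additive TMCMC with a single $\epsilon$

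### 2.1 Informal discussion

Let $k=3$, with unit scales. The chain may move by $\epsilon(\pm1,\pm1,\pm1)$, where $\epsilon>0$. In particular, it may move forward or backward along each of
$$(1,1,1),\qquad (1,-1,1),\qquad (1,1,-1).$$
These vectors form a basis, so three moves, one along each vector, can produce almost any displacement. If the two end points lie in a box whose edges are parallel to these vectors, then the whole path lies in the box. There the acceptance probabilities are bounded below.

### 2.2 Formal set-up

Let $\pi$ be a positive density on $\mathbb R^k$ and let $g$ be a density on $(0,\infty)$. Let $D=\operatorname{diag}(a_1,\ldots,a_k)$, where every $a_i>0$. As in DB, each move type $\mathbf z\in\{-1,1\}^k$ has a probability $P(\mathbf z)>0$.

**Algorithm 2.1** (one iteration, from the state $\mathbf x$).

1. Draw $\epsilon\sim g$ and $\mathbf z\sim P$ independently, and put $\mathbf y=\mathbf x+\epsilon D\mathbf z$.
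2. Move to $\mathbf y$ with probability
$$\alpha_{\mathbf z}(\mathbf x,\epsilon)=\min\left\{1,\frac{P(-\mathbf z)\,\pi(\mathbf y)}{P(\mathbf z)\,\pi(\mathbf x)}\right\},$$
and otherwise stay at $\mathbf x$.

We write $K$ for the transition kernel and $\lambda$ for Lebesgue measure. All sets are Borel. Counting only the accepted moves gives
$$K(\mathbf x,A)\ \ge\ \sum_{\mathbf z}\int_0^\infty P(\mathbf z)\,\alpha_{\mathbf z}(\mathbf x,\epsilon)\,\mathbb I_A(\mathbf x+\epsilon D\mathbf z)\,g(\epsilon)\,d\epsilon. \tag{2.1}$$

## 3 Convergence properties of the chain

We first recall the three notions involved.

**Definition 1 (Irreducibility).** The kernel $K$ is *$\lambda$-irreducible* if, for every $\mathbf x$ and every $A$ with $\lambda(A)>0$, we have $K^n(\mathbf x,A)>0$ for some $n\ge1$.

**Definition 2 (Small set).** A set $E$ is *$n$-small* if there is a nonzero measure $\nu$ such that $K^n(\mathbf x,\cdot)\ge\nu$ for all $\mathbf x\in E$. It is *small* if it is $n$-small for some $n\ge1$.

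**Definition 3 (Aperiodicity).** The kernel $K$ is *periodic* if, for some $d\ge2$, there are disjoint nonempty sets $\mathcal X_j$, indexed modulo $d$, such that $K(\mathbf x,\mathcal X_{j+1})=1$ for all $\mathbf x\in\mathcal X_j$. Otherwise it is *aperiodic*.

DB require $\pi$ to be bounded and positive on compact sets. As in their proof, this means
$$0<\inf_C\pi\le\sup_C\pi<\infty\qquad\text{for every nonempty compact }C\subset\mathbb R^k. \tag{3.1}$$
They also require $g$ to be positive on compact subsets of $(0,\infty)$. This may be read either pointwise or as a positive infimum on each such subset, and the following statement covers both readings.

**Theorem 1.** *Assume (3.1), and let $g>0$ almost everywhere on $(0,\infty)$. Then $K$ is $\lambda$-irreducible and aperiodic, and every nonempty compact set $E\subset\mathbb R^k$ is $2k$-small. If $g$ is bounded away from zero on compact subsets of $(0,\infty)$, then $E$ is also $k$-small.*

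**Proof.** The vectors $D\mathbf z$ span $\mathbb R^k$, since reversing the sign of $z_i$ changes $D\mathbf z$ by a nonzero multiple of the $i$-th unit vector. Choose a basis from among them, and use coordinates in this basis from now on. This linear change preserves compactness and multiplies volumes and densities by constants, so it affects neither the hypotheses nor the conclusions. Since $D(-\mathbf z)=-D\mathbf z$, for each $i$ there are now two move types that replace $x_i$ by $x_i\pm\epsilon$ and fix the other coordinates.

For $R>0$ put
$$C=[-R,R]^k,\qquad c=\min_{\mathbf z}P(\mathbf z)\cdot\frac{\inf_C\pi}{\sup_C\pi}>0.$$
If the state $\mathbf x$ and the proposal $\mathbf y$ both lie in $C$, then
$$P(\mathbf z)\,\alpha_{\mathbf z}(\mathbf x,\epsilon)=\min\{P(\mathbf z),\,P(-\mathbf z)\pi(\mathbf y)/\pi(\mathbf x)\}\ge c.$$
Keeping in (2.1) only the two move types for coordinate $i$, we obtain, for $\mathbf x\in C$,
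$$K(\mathbf x,A)\ \ge\ c\int_{-R}^{R}\mathbb I_A(x_1,\ldots,x_{i-1},y_i,x_{i+1},\ldots,x_k)\,g(|y_i-x_i|)\,dy_i .$$
Apply this for $i=1,\ldots,k$ in turn. The intermediate points $(y_1,\ldots,y_i,x_{i+1},\ldots,x_k)$ all lie in $C$, so
$$K^k(\mathbf x,A)\ \ge\ c^k\int_{A\cap C}\ \prod_{i=1}^k g(|y_i-x_i|)\,d\mathbf y,\qquad \mathbf x\in C. \tag{3.2}$$

*Irreducibility.* The integrand in (3.2) is positive almost everywhere, and $R$ is arbitrary. Hence
$$K^k(\mathbf x,A)>0\quad\text{for every }\mathbf x\text{ and every }A\text{ with }\lambda(A)>0. \tag{3.3}$$

*Aperiodicity.* Suppose that sets $\mathcal X_j$ as in Definition 3 exist. Then $K^k(\mathbf x,\mathcal X_j)=1$ for $\mathbf x\in\mathcal X_{j-k}$, so by (3.3) every $\mathcal X_j$ has a $\lambda$-null complement. Two such sets cannot be disjoint.

*Small sets.* Take $R>2$ with $E\subset[-R+2,R-2]^k$, and let $B=[R-1,R]^k$. For $\mathbf x\in E$ and $\mathbf y\in B$, every difference $y_i-x_i$ lies in $[1,2R]$. Thus (3.2) gives
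$$K^k(\mathbf x,A)\ \ge\ \Big(c\inf_{[1,2R]}g\Big)^k\lambda(A\cap B),\qquad\mathbf x\in E.$$
So $E$ is $k$-small when $g$ is bounded away from zero on compact sets.

If $g$ is only positive almost everywhere, choose $\delta>0$ so small that $\{\epsilon\in(0,2R]:g(\epsilon)<\delta\}$ has measure at most $R/4$. For $s,t\in[-R,R]$, both $g(|w-s|)$ and $g(|t-w|)$ are then at least $\delta$ for all $w\in[-R,R]$ outside a set of measure at most $R$. Using (3.2) twice, we get, for $\mathbf x\in C$,
$$K^{2k}(\mathbf x,A)\ \ge\ c^{2k}\int_{A\cap C}\ \prod_{i=1}^k\left(\int_{-R}^R g(|w-x_i|)\,g(|y_i-w|)\,dw\right)d\mathbf y\ \ge\ (c^2\delta^2R)^k\,\lambda(A\cap C).$$
So $E$ is $2k$-small. $\blacksquare$

## 4 Discussion on the hypotheses and the number of steps

The proof above does not depend on this section.

### 4.1 The lower bound on $\pi$

Condition (3.1) cannot be replaced by boundedness and pointwise positivity. To see this, take $k=2$, $D=I$, $P\equiv1/4$ and any $g$, and use the original coordinates. For $m\ge1$ let $\mathbf x_m=(1/m,0)$, and let $L_m$ be the union of the two lines of slope $\pm1$ through $\mathbf x_m$. Form $L_m'$ by deleting from $L_m$ the point $\mathbf x_m$ and the countably many points that lie on some other $L_j$.

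Let $\phi$ be the standard bivariate normal density. Put $\pi=\phi/m$ on $L'_m$ for each $m$, and $\pi=\phi$ elsewhere. Then $\pi$ is a bounded, everywhere positive density, and $\pi(\mathbf x_m)=\phi(\mathbf x_m)$.

A proposal from $\mathbf x_m$ lies in $L_m'$ almost surely, so it is accepted with probability at most $\phi(\mathbf 0)/(m\phi(\mathbf x_m))\le2/m$. Hence $K^n(\mathbf x_m,\mathbb R^2\setminus\{\mathbf x_m\})\le2n/m$. If $K^n(\mathbf x,\cdot)\ge\nu$ for all $\mathbf x\in[0,1]^2$, then for every $m$,
$$\nu(\mathbb R^2)\le\nu(\mathbb R^2\setminus\{\mathbf x_m\})+\nu(\mathbb R^2\setminus\{\mathbf x_{m+1}\})\le 4n/m.$$
Thus $\nu=0$, and the unit square is not small.

### 4.2 Optimality of $k$ steps

No set $E$ with $\lambda(E)>0$ is $n$-small for $n<k$. Indeed, let $W$ be the union of the finitely many subspaces spanned by at most $n$ of the vectors $D\mathbf z$. Then $\lambda(W)=0$ and $K^n(\mathbf x,\mathbf x+W)=1$. A minorizing measure $\nu$ is therefore concentrated on $\mathbf x+W$ for every $\mathbf x\in E$. By Tonelli's theorem,
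$$\int_E\nu(\mathbb R^k)\,d\mathbf x=\int_E\nu(\mathbf x+W)\,d\mathbf x=\int\lambda\big(E\cap(\mathbf y-W)\big)\,\nu(d\mathbf y)=0,$$
so $\nu=0$.

## 5 Comparison with earlier arguments

### 5.1 Comparison with the proof of DB

The closest earlier argument is that of DB, and it is the only proof of the theorem known to us. Dey and Bhattacharya (2013, 2014) refer back to it. DB enclose a compact subset of the plane in a rectangle aligned with the diagonals, and bound the acceptance probability through the extreme values of $\pi$ on that rectangle. We have kept both ideas. The two proofs differ in three respects.

1. **Paths.** DB list eight matrices describing two-step paths, and attach a domain of integration to each. They pair these domains by symmetry, and then reassemble the target set from four disjoint images and a null set. A lower bound needs only one path to each end point, and writing $g(|y_i-x_i|)$ handles both signs together. Inequality (3.2) therefore replaces all of these steps.

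2. **Dimension.** DB leave general $k$ to an analogy with the plane. In the plane the two available directions form a basis, whereas for $k\ge3$ there are $2^{k-1}>k$ directions and no box has edges along all of them. Selecting a basis at the outset removes this distinction.

3. **The density $g$.** The minorization constant of DB contains the factor $\inf_{0<\epsilon<R}g(\epsilon)$. This can vanish under their hypotheses, as it does for $g(\epsilon)=\epsilon e^{-\epsilon}$. Placing the minorizing measure on a cube away from $E$ avoids short steps, at no extra cost.

### 5.2 Comparison with arguments for other samplers

Minorization through upper and lower bounds on $\pi$ over a compact set is familiar from Mengersen and Tweedie (1996) and Roberts and Tweedie (1996), who treat proposals having a density on the whole state space.

Bounding a random-scan sampler below by one ordered sweep is also standard; see, for example, Łatuszyński, Roberts and Rosenthal (2013) and Forré (2026). For random-scan Metropolis chains in particular, see Roberts and Rosenthal (1998) and Fort et al. (2003). The usual assumption in that setting is an increment density bounded below near zero, which is not available here. Dey and Bhattacharya (2013, Appendix A) use single-coordinate moves for *multiplicative* TMCMC, where such moves are built into the algorithm. The idea that a spanning set of directions can take the place of the coordinate axes is known from the hit-and-run literature; see Bélisle, Romeijn and Smith (1993). No result from these papers is used in Section 3.

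## 6 Summary and conclusions

In a suitable basis, $k$ steps of additive TMCMC dominate a constant multiple of one coordinate sweep on any cube. Irreducibility, aperiodicity and smallness of compact sets follow directly from this fact, in every dimension. The proof uses only $k$ linearly independent directions and their negatives, so it remains valid if all other move types have probability zero, with the minimum in $c$ taken over the $2k$ types used. The constants obtained are crude, and we make no claim about rates of convergence.

## References

Bélisle, C. J. P., Romeijn, H. E. and Smith, R. L. (1993). Hit-and-run algorithms for generating multivariate distributions. *Mathematics of Operations Research*, 18, 255–266.

Dey, K. K. and Bhattacharya, S. (2013). On geometric ergodicity of additive and multiplicative transformation based Markov chain Monte Carlo in high dimensions. arXiv:1312.0915.

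Dey, K. K. and Bhattacharya, S. (2014). On single variable transformation approach to Markov chain Monte Carlo. arXiv:1408.6667.

Dutta, S. and Bhattacharya, S. (2014). Markov chain Monte Carlo based on deterministic transformations. *Statistical Methodology*, 16, 100–116. arXiv:1106.5850; supplement, arXiv:1306.6684.

Forré, P. (2026). A direct route to Markov chain convergence via asymptotic equivalence with the target. arXiv:2608.03353.

Fort, G., Moulines, E., Roberts, G. O. and Rosenthal, J. S. (2003). On the geometric ergodicity of hybrid samplers. *Journal of Applied Probability*, 40, 123–146.

Łatuszyński, K., Roberts, G. O. and Rosenthal, J. S. (2013). Adaptive Gibbs samplers and related MCMC methods. *Annals of Applied Probability*, 23, 66–98.

Mengersen, K. L. and Tweedie, R. L. (1996). Rates of convergence of the Hastings and Metropolis algorithms. *Annals of Statistics*, 24, 101–121.

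Roberts, G. O. and Rosenthal, J. S. (1998). Two convergence properties of hybrid samplers. *Annals of Applied Probability*, 8, 397–407.

Roberts, G. O. and Tweedie, R. L. (1996). Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika*, 83, 95–110.
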